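# Explicit additive uncertainty principles and deterministic demixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical sparsity of a nonzero vector is $\operatorname{ns}(x)=\|x\|_1^2/\|x\|_2^2$. In every dimension $N$, some vector and its discrete Fourier transform both have numerical sparsity $O(\sqrt N)$. For every large power of two $N$, we construct an orthogonal matrix $U$ such that $\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge N^{1-o(1)}$ for all $x\neq0$. Consequently, $\ell_1$ minimization stably demixes $N^{1-o(1)}$ components with $[I\ U]$. For each fixed $\eta>0$ and every large $N$, we also construct a matrix with $N$ columns and at most $\eta N$ rows whose nonzero null vectors have numerical sparsity $\Omega(N/\log\log N)$. Its null space is a subspace of $\ell_1^N$ with distortion $O(\sqrt{\log\log N})$, improving the bound $(\log N)^{O(\log\log\log N)}$ of Guruswami, Lee and Razborov. Both constructions run in deterministic polynomial time.

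## I. Introduction

### 1.1 The square-root bottleneck

The mixed-norm uncertainty principle of Lewis [1] states that the discrete Fourier transform $F$ satisfies $\operatorname{ns}(x)\operatorname{ns}(Fx)\ge N$. It strengthens the support inequality of Donoho and Stark [2], and a discrete Gaussian shows that it is tight up to a constant for every $N$. As shown in [1], this confines uniformly stable demixing with $[I\ F]$ to sparsity $O(\sqrt N)$.

Bandeira, Lewis and Mixon [3] proved that a random unitary matrix does much better. With high probability, it satisfies the additive uncertainty principle
$$\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge cN\qquad\forall x\ne0.$$
This belongs to the circle of ideas around Kashin's theorem [4], which splits $\mathbb R^N$ into two orthogonal subspaces on which the $\ell_1$ and $\ell_2$ norms are proportional up to constants. The proofs are probabilistic. We ask how much of this behavior can be achieved without randomness.

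### 1.2 Main results

We call a matrix *explicit* if it has rational entries and a deterministic algorithm computes it in time $N^{O(1)}$.

**Theorem 1.** *There is a constant $C$ such that, for every sufficiently large power of two $N$, there is an explicit symmetric orthogonal $N\times N$ matrix $U$ of trace zero with*
$$\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge N\exp\!\big(-C(\log N)^{1/2}(\log\log N)^{3/2}\big)\qquad\forall x\in\mathbb C^N\setminus\{0\}.$$

The exponent of $N$ is the best possible. The *distortion* of a subspace of $\mathbb R^N$ is the maximum of $\sqrt{N/\operatorname{ns}(x)}$ over its nonzero members. The two eigenspaces of $U$ therefore form an explicit Kashin splitting with distortion $N^{o(1)}$. We know of no earlier explicit splitting with this property.

If we control one subspace and not its orthogonal complement, we can get much closer to the random bound.

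**Theorem 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for every sufficiently large $N$, there is an explicit matrix $\Phi$ with $N$ columns and at most $\eta N$ rows satisfying*
$$\operatorname{ns}(x)\ge\frac{cN}{\log\log N}\qquad\forall x\in\operatorname{Ker}(\Phi)\setminus\{0\}.$$

Finding explicit subspaces of proportional dimension and small distortion is a long-standing problem (see [5]). The best previous distortion we know is $(\log N)^{O(\log\log\log N)}$, due to Guruswami, Lee and Razborov [6]. Theorem 2 gives $O(\sqrt{\log\log N})$. Indyk [7] obtained distortion $1+o(1)$ in the smaller dimension $N/2^{(\log\log N)^{O(1)}}$. Constant distortion in proportional dimension is available with $N^\gamma$ random bits for any fixed $\gamma>0$ [8, 9].

For the stronger restricted isometry property, the bottleneck was first broken in [10], and Kümmerle and Mixon [11] recently reached sparsity $m^{2/3-o(1)}$ with $m$ rows. We do not claim that our matrices are restricted isometries.

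Several of our ideas have earlier sources. Combining extractors with local uncertainty principles is due to Indyk [7]. Section 4.1 adapts the expander code argument of [6, 8], and Section 4.2 builds on Goldreich and Wigderson's treatment of sources of high entropy [12]. The earlier deterministic constructions spread a vector in about $\log\log N$ stages, and the losses multiply. Here we use a fourth moment estimate to spread each scale almost completely in one stage.

### 1.3 Outline

Chapter II collects background and proves the fourth moment estimate. Chapters III and IV prove Theorems 1 and 2, and they can be read independently. Chapter V applies both theorems to sparse recovery, and Chapter VI describes what remains open.

## II. A local uncertainty principle

In this chapter, we state the pseudorandomness results that we need. We then construct the matrix that both constructions apply to blocks of coordinates.

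### 2.1 Background

Logarithms have base 2, we write $\nu:=\log N$, and $N$ is always sufficiently large. Vectors are real unless stated otherwise. Let $P_S$ be the projection onto the coordinates in $S$. For $K>0$, define
$$\operatorname{tail}_K(x):=\min_{|S|\le K}\|x-P_Sx\|_2.$$
After the largest $\lfloor K\rfloor$ entries are removed, the others are at most $\|x\|_1/K$ in modulus. Hence
$$\operatorname{tail}_K(x)\le\|x\|_1/\sqrt K.\tag{1}$$

A random variable has *min-entropy* at least $k$ if each of its values has probability at most $2^{-k}$. Closeness of distributions refers to total variation distance.

**Definition 1.** A map $E:\mathbb F_2^n\times\mathbb F_2^r\to\mathbb F_2^m$ is a *strong $(k,\epsilon)$-extractor* if $(s,E(X,s))$ is $\epsilon$-close to uniform whenever $X$ has min-entropy at least $k$ and the seed $s$ is uniform and independent of $X$.

**Definition 2.** A map $c:[q]\to\mathbb F_2^n$ has *bias* at most $\lambda$ if $\big|q^{-1}\sum_w(-1)^{\xi\cdot c(w)}\big|\le\lambda$ for every $\xi\ne0$.

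The following maps are all computable in polynomial time.

**Proposition 1** ([13]). *For every $\gamma>0$ there is $C$ such that, whenever $C\log(n/\epsilon)\le k\le n$, there is a strong $(k,\epsilon)$-extractor with $r\le C\log(n/\epsilon)$ and $m=\lfloor(1-\gamma)k\rfloor$.*

**Proposition 2** ([14, 15]). *There is $C$ such that, whenever $C\log^3n\le k\le n$, there is a strong $(k,1/4)$-extractor with $r\le C\log^3n$ and $k-C\log^3n\le m\le k$ that is linear for each fixed seed.*

**Proposition 3** ([16]). *For all $n$ and $r$, there is a map $[4^r]\to\mathbb F_2^n$ with bias at most $n2^{-r}$.*

We use extractors through the following observation. If a distribution on a set of size $m$ is $\epsilon$-close to uniform, then
$$\text{the values of probability greater than }2/m\text{ have total probability at most }2\epsilon.\tag{2}$$

### 2.2 Flattening a sparse block

In this section, we obtain a matrix that sends every sufficiently sparse vector to a vector with small 4-norm. The moment calculation is classical and goes back to Davenport and Erdős [17].

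**Lemma 1.** *Let $D$ be a power of two and let $h$ divide $D-1$. In time $D^{O(1)}$, one can compute a rational $D\times D$ orthogonal projection $\Pi$ of rank $(D-1)/h$ such that $G:=h\Pi-I$ satisfies*
$$\|Ga\|_4\le2hD^{-1/4}\|a\|_2\qquad\text{whenever }\|a\|_0\le D^{1/4}.\tag{3}$$
*For such $a$ and every set $S$, it follows that*
$$\|P_SGa\|_2\le2h(|S|/D)^{1/4}\|a\|_2.\tag{4}$$

*Proof.* Let $\Gamma$ be the subgroup of index $h$ in $\mathbb F_D^\times$, and put
$$\Pi[p,p']:=\frac1D\sum_{\xi\in\Gamma}(-1)^{\operatorname{Tr}(\xi(p+p'))}.$$
This is the projection onto the span of the additive characters indexed by $\Gamma$. Expanding $1_\Gamma$ in multiplicative characters gives
$$G=-\frac1DJ+\frac1D\sum_{\chi^h=1,\ \chi\ne1}g(\bar\chi)C_\chi,\qquad C_\chi[p,p']:=\chi(p+p').$$
Here $J$ is the all-ones matrix, $\chi(0)=0$, and each Gauss sum $g(\bar\chi)$ has modulus $\sqrt D$. Next,
$$\|C_\chi a\|_4^4=\sum_{p_1,\dots,p_4}a[p_1]\cdots a[p_4]\sum_y\chi(y+p_1)\chi(y+p_2)\bar\chi(y+p_3)\bar\chi(y+p_4).$$
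If some $p_i$ differs from the other three, Weil's bound [18, Theorem 5.41] shows that the inner sum has modulus at most $3\sqrt D$. Otherwise the $p_i$ are equal in pairs, and we bound it by $D$. Therefore
$$\|C_\chi a\|_4^4\le3\sqrt D\|a\|_1^4+3D\|a\|_2^4\le6D\|a\|_2^4.$$
Also $\|Ja/D\|_4\le D^{-1/4}\|a\|_2$. The triangle inequality gives (3), and Hölder's inequality gives (4). ∎

## III. An explicit additive uncertainty principle

In this chapter, we construct a symmetric matrix $A$ for which $x$ and $Ax$ cannot both be nearly sparse. The matrix $U$ will be the reflection through the graph of $A$.

### 3.1 The construction

Let $\sigma$ be the least even integer that is at least $C_0\sqrt{\nu\log^3\nu}$, where $C_0$ is a large constant. Put $L:=2^\sigma$, and let $M$ be the largest integer with $2L^{M+46}\le N$. We index coordinates by
$$\Omega:=\mathbb F_{2^n}\times[q],\qquad 2^n:=L^{M+42},\quad q:=L^4.$$
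Proposition 3 supplies $c:[q]\to\mathbb F_{2^n}$ with bias at most $1/L$.

For each integer $0\le k<M\sigma$, define its *level* $m(k):=M-\lfloor k/\sigma\rfloor$, so that
$$L^{M-m(k)}\le2^k<L^{M-m(k)+1}.$$
Take the extractor of Proposition 2 for min-entropy $k-4\sigma$, and let $\mathcal H_k$ consist of the kernels of its linear maps. If $k-4\sigma<C\log^3n$, take $\mathcal H_k:=\{\mathbb F_{2^n}\}$ instead. In both cases, the members of $\mathcal H_k$ have codimension at most $k$.

There are $R\le2^{O(\log^3\nu)}$ pairs $(k,H)$ with $H\in\mathcal H_k$. Label them by distinct elements $\tau\in\mathbb F_{2^n}$, and write $m(\tau):=m(k)$. Since $|H|\ge L^{m(\tau)+41}$, we may choose a subspace $H_\tau\subseteq H$ of size $L^{m(\tau)+40}$. The *$\tau$-blocks* are the sets
$$\{(p+\tau c(w),w):p\in Y,\ w\in[q]\},$$
where $Y$ ranges over the cosets of $H_\tau$. They partition $\Omega$ into sets of size $D_\tau:=L^{m(\tau)+44}$.

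Since $\sigma$ is even, $3$ divides $D_\tau-1$. Let $G_\tau$ act on each $\tau$-block by the matrix $G$ of Lemma 1 with $h=3$. Then $G_\tau$ is symmetric, $\|G_\tau\|_{2\to2}=2$, and $G_\tau^2=2I+G_\tau$. Finally, define
$$A:=\sum_\tau\theta^{m(\tau)}G_\tau,\qquad\theta:=\frac1{100\nu R}.$$
In particular, $\|A\|_{2\to2}\le1$. Our goal is the following estimate.

**Theorem 3.** *Every $x\in\mathbb R^\Omega$ satisfies $\|x\|_1+\|Ax\|_1\ge L^{(M-1)/2}\|x\|_2$.*

### 3.2 Two properties of the blocks

In this section, we show that every sparse set is well separated by some partition, and that outputs from different partitions cannot cancel.

**Lemma 2.** *Suppose $S\subseteq\Omega$ has size $2^k$ with $k<M\sigma$. There are a label $\tau$ of a pair $(k,H)$ and a subset $S'\subseteq S$ with $|S'|\ge|S|/2$ such that every $\tau$-block contains at most $L^9$ points of $S'$.*

*Proof.* The first coordinate of a uniform point of $S$ has min-entropy at least $k-4\sigma$. By (2), there is $H\in\mathcal H_k$ for which at least half of $S$ lies in sets $(p+H)\times[q]$ that each contain at most $q2^{O(\log^3\nu)}\le qL$ points of $S$. This is trivial when $k-4\sigma<C\log^3n$. Let $S'$ consist of these points. A $\tau$-block meets at most $q$ sets of the form $(p+H)\times[q]$, so it contains at most $q^2L=L^9$ points of $S'$. ∎

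**Lemma 3.** *Let $\tau\ne\tau'$ and $\|u\|_2,\|u'\|_2\le1$. Suppose $u$ has at most $L^{11}$ nonzero entries in each $\tau$-block and at most $L^{M-m(\tau)+1}$ in total. Suppose the same holds for $u'$ and $\tau'$. Then*
$$|\langle G_\tau u,G_{\tau'}u'\rangle|\le30L^{-1/4}.$$

*Proof.* Let $Z$ be a union of $\tau$-blocks and $Z'$ a union of $\tau'$-blocks, each of size at most $|\Omega|/L$. Write $Z=\{(p+\tau c(w),w):p\in Y,\ w\in[q]\}$, and define $Y'$ likewise. Multiplication by $\tau+\tau'$ is an invertible linear map, so $(\tau+\tau')c$ has bias at most $1/L$. By Plancherel's theorem,
$$|Z\cap Z'|=\sum_w\big|(Y+(\tau+\tau')c(w))\cap Y'\big|\le\frac{|Z||Z'|}{|\Omega|}+\frac{\sqrt{|Z||Z'|}}L\le\frac2L\max\{|Z|,|Z'|\}.$$
Thus some block of the larger union has at most a $2/L$ fraction of its points in $Z\cap Z'$.

Now start with the unions $Z,Z'$ of the blocks that meet the supports of $u,u'$. Each has size at most $L^{M+45}=|\Omega|/L$. Find a block as above, assign to it its points in the current intersection, delete it from its union, and repeat. This partitions the original intersection into sets $V$ and $V'$. The set $V$ occupies at most a $2/L$ fraction of each $\tau$-block, and $V'$ does the same for $\tau'$-blocks. Applying (4) on each block yields
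$$|\langle G_\tau u,G_{\tau'}u'\rangle|\le2\|P_VG_\tau u\|_2+2\|P_{V'}G_{\tau'}u'\|_2\le24(2/L)^{1/4}.\qquad∎$$

### 3.3 Proof of the uncertainty principle

*Proof of Theorem 3.* Suppose that $\|x\|_2=1$ and $\|x\|_1+\|Ax\|_1<L^{(M-1)/2}$. We will find a vector $z$ that is too flat to correlate with $Ax$, and then show that it does correlate.

Let $a_1\ge a_2\ge\cdots$ be the moduli of the entries of $x$. Write $x=x_0+\dots+x_M$, where $x_0$ keeps the entries of rank at least $L^M$, and for $m\ge1$, $x_m$ keeps those with rank in $[L^{M-m},L^{M-m+1})$. As in (1), we have $\|x_0\|_2\le L^{-1/2}$.

Put $\mu_k:=2^{k/2}a_{2^k}$. Choose $k<M\sigma$ to maximize $\theta^{m(k)}\mu_k$, and call the maximum $s$. The entries with rank in $[2^j,2^{j+1})$ have total 2-norm at most $\mu_j$, and $\sum_{m\ge1}\|x_m\|_2\ge1/2$. Therefore
$$\frac{\theta^M}2\le\sum_{m\ge1}\theta^m\|x_m\|_2\le\nu s.\tag{5}$$

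Apply Lemma 2 to the locations of the $2^k$ largest entries, and set
$$u:=2^{-k/2}P_{S'}\operatorname{sgn}(x),\qquad z:=G_\tau u.$$
Then $\|u\|_2\le1$, $\|z\|_2\le2$ and $\langle x,u\rangle\ge\mu_k/2$. On each $\tau$-block, $u$ has squared norm at most $L^92^{-k}$. Summing the fourth power of (3) over blocks gives
$$\|z\|_4^4\le\frac{6^4L^9}{D_\tau2^k}\le6^4L^{-M-35}.\tag{6}$$
For $y\in\{x,Ax\}$, we have $\|y\|_{4/3}\le(\|y\|_1\|y\|_2)^{1/2}\le L^{M/4}$. Hence
$$|\langle x,z\rangle|\le6L^{-1/4},\qquad|\langle Ax,z\rangle|\le6L^{-1/4}.\tag{7}$$

We now estimate $\langle Ax,z\rangle$ term by term. The term indexed by $\tau$ contributes
$$\theta^{m(\tau)}\langle x,G_\tau^2u\rangle=\theta^{m(\tau)}\big(2\langle x,u\rangle+\langle x,z\rangle\big)\ge s-6L^{-1/4}.\tag{8}$$

Take $\tau'\ne\tau$ and put $m':=m(\tau')$. The vector $\sum_{m\ge m'}x_m$ has fewer than $L^{M-m'+1}$ nonzero entries. Split it as $u'+u''$, where $u''$ is its restriction to the $\tau'$-blocks that contain more than $L^{11}$ of these entries. Lemma 3 bounds $|\langle G_{\tau'}u',z\rangle|$ by $30L^{-1/4}$. The support of $G_{\tau'}u''$ has size at most
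$$L^{M-m'+1}D_{\tau'}/L^{11}=L^{M+34},$$
so (6) gives $|\langle G_{\tau'}u'',z\rangle|\le12L^{-1/4}$. For the rest of $x$, we use the operator norm and (5):
$$\theta^{m'}\Big|\Big\langle G_{\tau'}\sum_{m<m'}x_m,z\Big\rangle\Big|\le4\theta\sum_{m\ge0}\theta^m\|x_m\|_2\le4\theta(L^{-1/2}+\nu s).$$
Since $R\theta=1/(100\nu)$, all the terms with $\tau'\ne\tau$ together contribute at most $s/25+L^{-1/4}$ in modulus.

Combining this with (7) and (8) gives $s\le14L^{-1/4}$. By (5),
$$\sigma\le4M\log(1/\theta)+O(\log\nu)=O(\nu\log^3\nu/\sigma),$$
where the implied constant does not depend on $C_0$. This is a contradiction when $C_0$ is large. ∎

*Proof of Theorem 1.* Put $\kappa:=L^{(M-1)/2}$ and $E:=\{(u,Au):u\in\mathbb R^\Omega\}$. Since $A$ is symmetric, $E^\perp=\{(-Au,u):u\in\mathbb R^\Omega\}$. By Theorem 3, every $v\in E\cup E^\perp$ satisfies $\|v\|_1\ge\kappa\|v\|_2/\sqrt2$.

Let $U_0$ equal $I$ on $E$ and $-I$ on $E^\perp$. The vectors $(x\pm U_0x)/2$ lie in $E$ and $E^\perp$, and one of them has norm at least $\|x\|_2/\sqrt2$. Therefore
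$$\|x\|_1+\|U_0x\|_1\ge\kappa\|x\|_2.$$
This inequality passes to the direct sum $U$ of $N/(2|\Omega|)$ copies of $U_0$. For complex $x$, apply it to whichever of the real and imaginary parts has larger norm. Since $N<2L^{M+47}$, we obtain
$$\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge\frac{\kappa^2}4\ge\frac N{8L^{48}},$$
which is the claimed bound. The entries of $A$ are rationals of polylogarithmic bit length, and $U_0$ is computed from $A$ by inverting $I+A^2$. Thus $U$ is explicit. ∎

## IV. An explicit null space with large numerical sparsity

In this chapter, we prove Theorem 2. We first show that a polylogarithmic loss in sparsity can be repaired at constant cost. We then build one family of constraints for each of $O(\log\log N)$ scales.

### 4.1 Removing a polylogarithmic loss

**Lemma 4.** *For all $\eta,C>0$ there are $\alpha,\beta>0$ with the following property. Whenever $\nu\le N_0\le N$, there is an explicit matrix with $N_0$ columns and at most $\eta N_0$ rows whose null vectors satisfy*
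$$\operatorname{tail}_{\alpha N_0}(v)\ge\beta\operatorname{tail}_{N_0/\nu^C}(v).$$

*Proof.* Let $D$ be the largest power of 8 that is at most $\sqrt\nu$. By Kashin's theorem [4], some sign matrix with $D$ columns and at most $\eta D/8$ rows has a null space $X$ on which $\operatorname{ns}\ge cD$, where $c>0$ depends only on $\eta$. Since $\|v\|_1\le\sqrt K\|v\|_2+\sqrt D\operatorname{tail}_K(v)$, there are rational constants $\alpha_0,\beta_0\in(0,1)$ with
$$\operatorname{tail}_{\alpha_0D}(v)\ge\beta_0\|v\|_2\qquad\forall v\in X.\tag{9}$$
We find a sign matrix satisfying (9) by exhaustive search. There are at most $2^{D^2}\le N$ candidates, and each requires at most $2^D$ tests of positive semidefiniteness.

Put $r:=\lceil\sqrt{N_0/D}\rceil$. The Margulis graph on $r^2$ vertices is 8-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2$ [19, Section 8]. The bipartite double of a suitable power is a $D$-regular multigraph with normalized second singular value $\lambda\le\nu^{-c'}$, where $c'>0$ is absolute. It has between $N_0$ and $4N_0$ edges. Place the entries of $v$ on the edges, padded with zeros, and require the $D$ values at each vertex to form a member of $X$. This takes at most $\eta N_0$ equations.

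Put $\alpha:=\alpha_0^2/2$ and let $|S|\le\alpha N_0$. Let $B_0$ be the set of left vertices with more than $\alpha_0D$ edges in $S$, so that $|B_0|\le\alpha_0r^2/2$. Inductively, let $B_{i+1}$ be the set of vertices on the opposite side with more than $\alpha_0D$ edges to $B_i$. At each such vertex, the average of $1_{B_i}$ over its neighbors exceeds $|B_i|/r^2$ by at least $\alpha_0/2$. Hence
$$|B_{i+1}|\le(2\lambda/\alpha_0)^2|B_i|.$$
Let $e_i$ be the norm of $v$ on the edges not incident to $B_i$. Applying (9) at the vertices outside $B_0$ and $B_{i+1}$, on their respective sides, gives
$$e_0\le\|v-P_Sv\|_2/\beta_0,\qquad e_{i+1}\le e_i/\beta_0.$$
For some $i$ depending only on $C$, at most $N_0/\nu^C$ edges are incident to $B_i$. We may therefore take $\beta:=\beta_0^{i+1}$. ∎

### 4.2 Compatible partitions at all scales

In this section, we construct partitions that distribute every large set evenly. We also give them a product structure, so that the associated matrices commute.

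Let $b\le\log\nu$ be a positive integer, and let $n\in[\nu/2,\nu]$ be a multiple of $b$. Starting from $d=n$, repeatedly replace $d$ by the least multiple of $b$ that is at least $0.95d$. Let $\mathcal D$ consist of the resulting values that are at least $C_1\log\nu$, where $C_1$ is a large absolute constant. We call these values *scales*. Consecutive scales have ratio in $[0.95,0.96]$, so $|\mathcal D|\le20\log\nu$.

**Lemma 5.** *There is an integer $T_0\in[\nu,\nu^{O(1)}]$, depending only on $N$, with the following property. For each $d\in\mathcal D$ and $t\in[T_0]$, one can compute in time $N^{O(1)}$ a partition $\mathcal P_{d,t}$ of $\mathbb F_2^n$ into at most $2^{n-d+1}$ blocks of size at most $2^d$, such that:*

*(i) Suppose $|S|=2^{n-\Delta}$, and either $\Delta\le0.95d$ or $d=n$. For all but an $O(\nu^{-1}\log\nu)$ fraction of $(i,t)\in S\times[T_0]$, the block of $\mathcal P_{d,t}$ containing $i$ has at most $2^{d-\Delta+1}$ points of $S$.*

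*(ii) The scales split into $O(1)$ classes. For each class $d_1<\dots<d_m$ and each $t$, there is an explicit bijection from $\mathbb F_2^n$ to a product $W_1\times\dots\times W_m$ with $|W_j|\le2^{d_{j+1}/100}$ for $j<m$. Under this bijection, $\mathcal P_{d_j,t}$ comes from a single partition of $W_j$ by fixing the other coordinates.*

*Proof.* Put each scale exceeding $n/100$ in its own class. List the other scales in order and group them by position modulo 200. Consecutive scales in a class then differ by a factor of at least 1000, and the largest scale in each class is $\Omega(n)$.

Fix a class. Split the $n$ bits into windows $W_j=\mathbb F_2^{n_j}$, where $n_j:=10d_j$ for $j<m$ and the last window takes the remaining bits. Then $d_j\le n_j=O(d_j)$ for every $j$. If $m\ge2$, then $n_j\ge10d_j$ and $n_{j+1}\ge100n_j$.

Put $\epsilon:=1/\nu$. Say that a random bit string has *deficiency* at most $\Delta$ if its density with respect to the uniform distribution is at most $2^\Delta$. Bijections and marginals preserve this property. We use two facts about a pair $(X,Y)$ of deficiency at most $\Delta$.

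(a) With probability at least $1-\epsilon$ over $Y$, the conditional deficiency of $X$ is at most $\Delta+\log\nu$. To see this, discard the values of $Y$ whose density is below $\epsilon$. Consequently, if $E$ is a strong extractor with error $\epsilon$ for this deficiency, then $(Y,s,E(X,s))$ is $2\epsilon$-close to $(Y,s,\text{uniform})$.

(b) If $c$ has bias at most $\lambda$ and $w$ is uniform and independent, then $(X+c(w),Y)$ is $\lambda2^{\Delta/2}$-close to $(\text{uniform},Y)$. This follows from Plancherel's theorem, since the density of $(X,Y)$ has $L^2$ norm at most $2^{\Delta/2}$.

Let $E_j$ be a strong $(0.8n_j,\epsilon)$-extractor on $W_j$ with $2\lfloor n_j/4\rfloor$ output bits. For $j\ge2$, let $c_j$ be the map of Proposition 3 from the outputs of $E_{j-1}$ to $W_j$. The index $t$ consists of three independent seeds $(s,s',s'')$. Given $X=(X_1,\dots,X_m)$, define
$$Y_1:=X_1,\qquad Y_j:=X_j+c_j(E_{j-1}(X_{j-1},s))\quad(j\ge2).$$
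Obtain $Z$ from $Y$ as follows: for each $j\ge2$, add the first $n_1+\dots+n_{j-1}$ bits of $E_j(Y_j,s')$ to the first $j-1$ windows. Both steps are triangular, so $X\mapsto Z$ is a bijection for each $t$. This is the bijection in (ii).

Next, let $E_j'$ be a strong $(n_j-0.96d_j,\epsilon)$-extractor on $W_j$ with $n_j-d_j$ output bits. Proposition 1 provides it with an absolute constant $\gamma$, because $n_j=O(d_j)$. Cut each fiber of $E_j'(\cdot,s'')$ into as few pieces of size at most $2^{d_j}$ as possible. This gives at most $2^{n_j-d_j+1}$ pieces, and it defines $\mathcal P_{d_j,t}$. Every seed has length $O(\log\nu)$, and we pad the seeds to a common length depending only on $N$.

It remains to prove (i). The case $d=n$ is trivial, so let $d=d_j$ and $\Delta\le0.95d_j$. Take $X$ uniform on $S$. We claim that $(s,s',Z_{\ne j})$ is $O(m\epsilon)$-close to uniform. We may assume $m\ge2$, in which case $\Delta\le n_j/10$.

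For $l>j$, fact (a) shows that $E_{l-1}(X_{l-1},s)$ is $2\epsilon$-close to a uniform string independent of $(s,X_{\ge l})$. For fixed $s$, the pair $(X_l,Y_{>l})$ is a bijective image of $X_{\ge l}$. The bias of $c_l$ times $2^{\Delta/2}$ is at most $2n2^{-n_{l-1}/5}\le\epsilon$. By (b), $Y_l$ is therefore $3\epsilon$-close to a uniform string independent of $(s,Y_{>l})$. Summing over $l$ shows that $(s,Y_{>j})$ is $3m\epsilon$-close to uniform.

For fixed $s'$, the string $Z_{>j}$ is a bijective image of $Y_{>j}$. The string $Z_{<j}$ is a truncation of $E_j(Y_j,s')$ plus a function of $(s',Y_{\ne j})$. For each $s$, the string $Y$ has deficiency at most $\Delta$, so another application of (a) proves the claim.

Finally, $Z$ has deficiency at most $\Delta$ for each $(s,s')$, and $\Delta+\log\nu\le0.96d_j$. By (a) and the claim, the $(n-d_j)$-bit label $(Z_{\ne j},E_j'(Z_j,s''))$ is $O(m\epsilon)$-close to uniform jointly with $t$. This label is constant on blocks, so (2) gives (i). ∎

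### 4.3 Proof of the null space bound

We arrange the coordinates in an array whose columns correspond to seeds. Constraints on the rows prevent a null vector from concentrating on the few seeds that fail for it.

*Proof of Theorem 2.* We use at most $5\eta N$ equations, which suffices after rescaling $\eta$. Let $h=2^b-1$ be the least number of this form with $h\ge40\eta^{-1}\log\nu$. Let $n$ be the largest multiple of $b$ with $2^nT_0\le N$, and let $T$ be the least multiple of $T_0$ with $2^nT\ge N$. Then $2^nT\le2N$ and $T\le\nu T_0$.

Choose an integer $\Delta_0=O(\log\nu)$ such that $\Delta_0\ge\min\mathcal D$ and $L:=2^{\Delta_0}\ge(T\nu)^4$. Fix an absolute constant $C$ with $LT\le\nu^C$, and take $\alpha,\beta$ from Lemma 4.

Pad $v\in\mathbb R^N$ with zeros and view it as a $2^n\times T$ array with columns $v^t$. Assign each seed of Lemma 5 to $T/T_0$ columns. Let $\mathcal P_{d,t}$ now denote the partition belonging to the seed of column $t$.

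Since $b$ divides $d$, the number $h$ divides $2^d-1$. For $d=d_j$, identify each piece of the partition of $W_j$ with a subset of $\mathbb F_{2^d}$. Act on that piece by the corresponding principal submatrix of $h\Pi$ from Lemma 1, and act trivially on the other windows. Call the resulting matrix $Q_{d,t}$, and put $G_{d,t}:=Q_{d,t}-I$. Then
$$0\preceq Q_{d,t}\preceq hI,\qquad\operatorname{rank}Q_{d,t}\le2^{n+1}/h.$$
On each block, $G_{d,t}$ satisfies (3) and (4) with $D=2^d$. For fixed $t$, the matrices belonging to one class commute.

The matrix $\Phi$ imposes three conditions:

1. Each row of the array satisfies the equations of Lemma 4 with $N_0=T$.
2. $Q_{d,t}v^t=0$ for all $d$ and $t$.
3. The vector $v$ satisfies the equations of Lemma 4 with $N_0=N$.

After dependent equations are removed, these take at most $2\eta N$, $2\eta N$ and $\eta N$ equations, respectively.

Let $v\in\operatorname{Ker}(\Phi)$ have unit norm, and let $a_1\ge a_2\ge\cdots$ be its row norms. For $0\le k\le n-\Delta_0$, let $S_k$ be the set of rows with rank in $[2^k,2^{k+1})$. Monotonicity gives
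$$\sum_k2^ka_{2^k}^2\le2.\tag{10}$$
Write $v=x+y$, where $x$ is the restriction of $v$ to these rows. There are between $2^n/L$ and $2^{n+1}/L$ such rows. We will show that
$$\|y\|_2\ge c\beta^2/\sqrt h\tag{11}$$
for an absolute constant $c>0$. We may assume $\|y\|_2\le1/2$.

**Selecting entries.** For $\Delta:=n-k$, let $d(k)$ be the least scale $d$ with $\Delta\le0.95d$, or $n$ if there is none. Since $\Delta\ge\min\mathcal D$, we have $\Delta\ge0.9d(k)$.

Call $(i,t)\in S_k\times[T]$ *good* if, for every scale $d\ge d(k)$, the block of $\mathcal P_{d,t}$ containing $i$ has at most $2^{d-n+k+1}$ points of $S_k$. By Lemma 5(i), the fraction of pairs that are not good is $O(\nu^{-1}\log^2\nu)$, uniformly in $k$. By Markov's inequality and (10), the rows of $x$ with more than $\alpha T$ such pairs have total squared norm $o(1)$. In every other row of $x$, condition 1 shows that the good entries carry at least a $\beta^2$ fraction of the squared norm. Thus the restriction $f$ of $x$ to its good entries satisfies
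$$\|f\|_2^2\ge\beta^2/2.\tag{12}$$

Let $f_d$ be the part of $f$ in the sets $S_k$ with $d(k)=d$. Define an array $g$ by
$$g^t:=\sum_dQ_{d,t}f_d^t.$$
Condition 2 gives $\langle v,g\rangle=0$. We will bound $\langle x,g\rangle$ from below and $\|g\|_2$ from above.

**Estimates in one column.** Fix $t$ and suppress it from the notation. Summing the definition of goodness over $k$ shows that every block $B$ of $\mathcal P_d$ satisfies
$$\|P_Bf_d\|_0\le4\cdot2^{d/10},\qquad\|P_Bf_d\|_2^2\le4\cdot2^{d-n},\qquad\|P_Bf_{d'}\|_0\le4\cdot2^d/L\quad(d'\le d).\tag{13}$$
The middle bound uses (10). The first two bounds and (3) give
$$\|G_df_d\|_4^4\le(2h)^42^{-d}\sum_B\|P_Bf_d\|_2^4\le64h^42^{-n}.$$
By Hölder's inequality, every $u$ of norm at most 1 that is supported on $\bigcup_kS_k$ satisfies
$$|\langle G_df_d,u\rangle|=O(hL^{-1/4}).\tag{14}$$
Since $Q_d^2\preceq hQ_d$, it follows that
$$\|Q_df_d\|_2^2\le h\|f_d\|_2^2+O(h^2L^{-1/4}).\tag{15}$$

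Now let $d'<d$ belong to the same class, and put $u:=Q_{d'}f_d$. The matrices commute and $f_d,f_{d'}$ have disjoint supports, so
$$\langle Q_df_d,Q_{d'}f_{d'}\rangle=\langle f_d,G_{d'}f_{d'}\rangle+\langle G_du,f_{d'}\rangle.$$
The first term is bounded by (14). For the second, $Q_{d'}$ acts only on a window of size at most $2^{d/100}$, and changing the value in that window permutes the blocks of $\mathcal P_d$. Hence $u$ has at most $4\cdot2^{d/10+d/100}\le2^{d/4}$ nonzero entries in each block. Apply (4) on each block, using the last bound in (13). By Cauchy–Schwarz and $\|u\|_2\le h$, we obtain
$$|\langle Q_df_d,Q_{d'}f_{d'}\rangle|=O(h^2L^{-1/4}).\tag{16}$$

**Combining the columns.** Our choice of $L$ ensures that $T|\mathcal D|^2h^2L^{-1/4}=o(1)$. By (12) and (14),
$$\langle x,g\rangle=\|f\|_2^2+o(1)\ge\beta^2/4.$$
There are $O(1)$ classes, so (15) and (16) give $\|g\|_2^2=O(h)$. Since $\langle y,g\rangle=-\langle x,g\rangle$, this proves (11).

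A set of at most $N/\nu^C\le2^n/L$ coordinates meets at most $2^n/L$ rows, so $\operatorname{tail}_{N/\nu^C}(v)\ge\|y\|_2$. Condition 3 and (1) then give
$$\|v\|_1\ge\sqrt{\alpha N}\operatorname{tail}_{\alpha N}(v)\ge c\beta^3\sqrt{\alpha N/h}.$$
As $h=O(\eta^{-1}\log\log N)$, the theorem follows. ∎

## V. Applications to demixing and compressed sensing

In this chapter, we convert the two theorems into recovery guarantees. The link is the width property of Kashin and Temlyakov [20], and we include the short argument. Let $x_K$ denote a best $K$-term approximation of $x$.

**Theorem 4.** *Suppose one of the following holds:*

*(i) $\Psi=[I\ U]$, with $N$ and $U$ as in Theorem 1, and $K\le\frac1{32}N\exp\big(-C(\log N)^{1/2}(\log\log N)^{3/2}\big)$;*

*(ii) $\Psi=\Phi$, with $N$ and $\Phi$ as in Theorem 2, and $K\le cN/(16\log\log N)$.*

*Then for every real $x$, each minimizer $x^\star$ of $\|z\|_1$ subject to $\Psi z=\Psi x$ satisfies*
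$$\|x^\star-x\|_2\le\frac{\|x-x_K\|_1}{\sqrt K}.$$
*In particular, every $K$-sparse vector is recovered exactly.*

*Proof.* A nonzero null vector of $[I\ U]$ has the form $(-Uu,u)$, and its numerical sparsity is at least $(\operatorname{ns}(u)+\operatorname{ns}(Uu))/2$. So in both cases, $e:=x^\star-x$ satisfies $\|e\|_2\le\|e\|_1/(4\sqrt K)$. Let $S$ be the support of $x_K$. Then $\|P_Se\|_1\le\|e\|_1/4$. The inequality $\|x+e\|_1\le\|x\|_1$ implies
$$\|e\|_1\le2\|P_Se\|_1+2\|x-x_K\|_1.$$
Thus $\|e\|_1\le4\|x-x_K\|_1$, and the result follows. ∎

## VI. Conclusions and future work

When $N$ is a large power of two, we have shown that an explicit pair of orthonormal bases supports stable demixing at sparsity $N^{1-o(1)}$, compared with $O(\sqrt N)$ for spikes and sinusoids. For any fixed compression ratio and all large $N$, we have also given an explicit sensing matrix that supports stable recovery at sparsity $\Omega(N/\log\log N)$.

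Neither result reaches the linear sparsity of random matrices. In Theorem 2, the loss comes from dividing the available equations among $O(\log\log N)$ scales. It is natural to ask whether one family of equations can serve all scales at once. In Theorem 1, the loss comes from the decaying weights $\theta^m$, and we do not know whether an explicit orthogonal matrix can achieve $N/(\log N)^{O(1)}$. Finally, our constants are large, and constructions suited to moderate dimensions remain to be found.
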